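\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{Distributed Learning with Constrained Gaussian Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network of agents learns a parameter in $\R^d$ by the mirror descent form of the non-Bayesian rule, but each agent must keep its belief in its own family of Gaussians, whose covariances form a closed convex cone. We show that the outcome depends on the intersection of these families. The model is well specified, and the log-likelihoods are smooth, concave and jointly strongly concave. If the families have a common member, every agent learns, with error at most $k^{-\min\{\lambda,1/2\}+o(1)}$ at time $k$. The exponent $\lambda\in(0,1]$ is determined by the Fisher information and the intersection. For $\lambda>1/2$ we find the limiting normal law, which is efficient exactly when every cone contains the inverse Fisher information. For $\lambda\le1/2$ and linear Gaussian observations the exponent is exact, so one agent with a diagonal covariance can slow the whole network to an arbitrarily small power of $k$. For families defined by finite symmetry groups, such as diagonal, block-diagonal or isotropic covariances in each agent's own coordinates, a common member is also necessary. Without one, and with linear Gaussian observations from which each agent would learn alone, almost surely no agent learns, on any fixed connected network.
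\end{abstract}

\section{Introduction}

In distributed learning, sensors or computing nodes identify an unknown parameter by exchanging beliefs with their neighbors. When the parameter ranges over a continuum, a belief is an infinite-dimensional object, and an implementation has to replace it by a member of a small family. Different nodes may make different choices. One may afford a full covariance matrix while another keeps only variances. One may describe two targets by their positions while another uses one position and an offset.

Non-Bayesian rules combine local Bayesian updates with an average of the neighbors' beliefs \cite{jad12,mol18}. Nedi\'c, Olshevsky and Uribe \cite{nou16} studied geometric averaging on infinite hypothesis sets and identified it with a distributed stochastic mirror descent. They left open what happens when the beliefs are constrained, and in particular when they are described by finitely many parameters. No approximation is needed in conjugate models \cite{nou17}, and the unconstrained rule is asymptotically efficient in regular models \cite{wu23}. Rules that project onto Gaussian families have been proposed for networks in \cite{lal19,par23}. For a single learner, recursive Gaussian approximation was developed in \cite{opp98,lam22}, and guarantees for approximate online posteriors appear in \cite{lee26,ohn26}. A variational approximation made once, after all the data are collected, retains the parametric rate \cite{wan19}. We know of no earlier result that describes what a network learns when its agents project onto different families at every step.

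{\it We make three contributions.} First, we prove an identity for mirror descent over Gaussian families that are closed under scaling. It shows that any disagreement between the covariances of neighbors increases their confidence, just as data would. Second, for convex covariance cones with a common member, and for smooth and jointly strongly concave log-likelihoods, we prove convergence from any initial beliefs and compute a rate exponent from the intersection of the cones. We obtain a central limit theorem when the exponent exceeds $1/2$, and otherwise show that it is exact for linear Gaussian observations. Third, for families defined by finite symmetry groups, we prove that learning is guaranteed if and only if there is a common member. The failure already occurs in linear Gaussian models that every agent could learn by itself.

Several ingredients have precedents. The threshold $1/2$ for the gain of a recursion with step size $1/k$ is classical in stochastic approximation \cite{chu54,fab68}; the task here is to find the gain that the network generates. Convergence to an intersection is familiar from constrained consensus with Euclidean projections \cite{nop10}. Rules that overweight past beliefs can mislearn on finite hypothesis sets \cite{mol18}. In our setting the weights sum to one, and the overweighting is created by the constraints.

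Section~\ref{setup} states the model, and Section~\ref{alg} presents the update rule and the identity. Sections~\ref{common} and~\ref{nocommon} treat families with and without a common member. Section~\ref{concl} concludes.

\noindent{\bf Notation}: Superscripts index agents and subscripts index time. A bar denotes an average over the agents, as in $\bar m_k=\frac1n\sum_i m_k^i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the semidefinite order. The positive constants $c$ and $C$ may change from line to line. They may depend on the sample path, but not on time.

\section{Problem Formulation}\label{setup}

There are $n$ agents, and the hypothesis set is $\Theta=\R^d$. At time $k$, agent $i$ observes a realization $s_k^i$ of a random variable $S_k^i$ with density $f^i$. Observations are independent across agents and times. Agent $i$ knows only its own family of positive densities $\ell^i(\cdot|\theta)$. The network seeks the minimizer of
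\[
F(\theta)=\frac1n\sum_{i=1}^n D_{KL}\big(f^i\,\|\,\ell^i(\cdot|\theta)\big).
\]
We write $g^i(s,\theta)=-\log\ell^i(s|\theta)$ and $g_k^i(\theta)=g^i(s_k^i,\theta)$.

\begin{assumption}\label{a:model}
There are $\theta^*\in\R^d$, $L>0$ and measurable matrix functions $J^i(s)\succeq0$ such that:
\begin{enumerate}[(a)]
\item $f^i=\ell^i(\cdot|\theta^*)$ for all $i$.
\item Each $g^i(s,\cdot)$ has an $L$-Lipschitz Hessian, and $J^i(s)\preceq\nabla^2g^i(s,\theta)\preceq LI$ for all $s$ and $\theta$.
\item $\sum_i\E J^i(S_1^i)\succ0$.
\end{enumerate}
\end{assumption}

Thus $F$ is smooth and strongly convex, although no single agent needs to be able to identify $\theta^*$. An example is linear regression with bounded covariates that jointly span $\R^d$, and noise density $e^{-\varphi}$ with $c\le\varphi''\le C$ and $|\varphi'''|\le C$. Logistic sensors with bounded covariates may be added, but they do not satisfy (c) on their own.

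Let $\xi_k^i=\nabla g_k^i(\theta^*)$. By (b),
\[
e^{-v^\top\xi_k^i-L|v|^2/2}\le\frac{\ell^i(s_k^i|\theta^*+v)}{\ell^i(s_k^i|\theta^*)}\le e^{-v^\top\xi_k^i}.
\]
The ratio has mean one, so $\xi_k^i$ is sub-Gaussian and we may differentiate twice under the expectation. It follows that $\xi_k^i$ has mean zero and covariance $H^i=\E\nabla^2g_k^i(\theta^*)$. We call $H=\frac1n\sum_iH^i\succ0$ the Fisher information. The Cram\'er--Rao bound for a fusion center at time $k$ is $(nkH)^{-1}$.

The model is \emph{linear Gaussian} if $S_k^i$ equals $\Phi^i\theta^*$ plus standard Gaussian noise, for fixed matrices $\Phi^i$. In that case $\nabla^2g_k^i\equiv H^i=(\Phi^i)^\top\Phi^i$ and $\xi_k^i\sim N(0,H^i)$.

\begin{assumption}\label{a:graph}
The agents communicate over a fixed connected undirected graph. The matrix $A=(a_{ij})$ is doubly stochastic, and $a_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors.
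\end{assumption}

Let $\eta$ be the smallest positive entry of $A$, and let $\sigma$ be the norm of $A$ on vectors whose entries sum to zero. Assumption~\ref{a:graph} gives $\sigma<1$.

\begin{definition}\label{d:family}
Each agent $i$ has a closed convex cone $\mathcal C^i$ of positive semidefinite matrices that contains a positive definite one. Its \emph{belief family} is
\[
\mathcal Q^i=\{N(m,\Sigma):m\in\R^d,\ \Sigma\in\mathcal C^i,\ \Sigma\succ0\}.
\]
The families have a \emph{common member} if $\mathcal C=\bigcap_i\mathcal C^i$ contains a positive definite matrix.
\end{definition}

Examples are unrestricted, diagonal, block-diagonal, isotropic, banded and Toeplitz covariances, each in any linear coordinate system.

\section{Distributed Learning Algorithm}\label{alg}

Agent $i$ starts from a fixed belief $\mu_0^i\in\mathcal Q^i$. It takes the mirror descent step of \cite[Proposition~1]{nou16}, restricted to its family:
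\begin{equation}\label{rule}
\mu_k^i\in\argmin_{\pi\in\mathcal Q^i}\Big\{\E_\pi g_k^i+\sum_{j=1}^na_{ij}D_{KL}(\pi\|\mu_{k-1}^j)\Big\}.
\end{equation}
Ties are broken by any measurable rule. We write $\mu_k^i=N(m_k^i,\Sigma_k^i)$ and $P_k^i=(\Sigma_k^i)^{-1}$. Agent $i$ \emph{learns} if $\mu_k^i$ converges weakly to the point mass at $\theta^*$, that is, if $m_k^i\to\theta^*$ and $\Sigma_k^i\to0$.

Without the constraint, Eq.~\eqref{rule} is geometric averaging followed by Bayes' rule. In a linear Gaussian model, the objective depends on $\pi$ only through its entropy and first two moments. There, an agent with unrestricted covariance runs the original rule exactly, and an agent with diagonal covariance minimizes over all product distributions.

\begin{proposition}\label{p:opt}
Under Assumptions~\ref{a:model} and~\ref{a:graph}, the minimum in Eq.~\eqref{rule} is attained. Put
\[
G_k^i=\E_{\mu_k^i}\nabla^2g_k^i,\qquad M_k^i=\sum_ja_{ij}P_{k-1}^j+G_k^i.
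\]
Then
\begin{gather}
\sum_ja_{ij}P_{k-1}^j(m_k^i-m_{k-1}^j)+\E_{\mu_k^i}\nabla g_k^i=0,\label{mean}\\
\tr(P_k^i\Gamma)\le\tr(M_k^i\Gamma)\ \text{ for all }\Gamma\in\mathcal C^i,\qquad \tr(M_k^i\Sigma_k^i)=d.\label{prec}
\end{gather}
\end{proposition}
\begin{IEEEproof}
Up to a constant, the objective at $\pi=N(m,\Sigma)$ is
\[
\E_\pi g_k^i+\frac12\sum_ja_{ij}\Big[(m-m_{k-1}^j)^\top P_{k-1}^j(m-m_{k-1}^j)+\tr(P_{k-1}^j\Sigma)\Big]-\frac12\log\det\Sigma.
\]
By convexity, $\E_\pi g_k^i$ is bounded below by an affine function of $m$. So the objective tends to infinity when $m$ or $\Sigma$ is unbounded or $\Sigma$ becomes singular, and a minimizer exists. The gradients of $\E_\pi g$ in $m$ and $\Sigma$ are $\E_\pi\nabla g$ and $\frac12\E_\pi\nabla^2g$ \cite{opp09}. This gives Eq.~\eqref{mean}, and shows that the gradient of the objective in $\Sigma$ is $\frac12(M_k^i-P_k^i)$. Every $\Gamma\in\mathcal C^i$ is a feasible direction, and so are $\pm\Sigma_k^i$. This gives Eq.~\eqref{prec}.
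\end{IEEEproof}

\subsection{Disagreement Acts as Evidence}

For positive definite $P$ and $\Sigma$, let $b(P,\Sigma)=\tr(P\Sigma)-d-\log\det(P\Sigma)$. This is nonnegative and vanishes only at $\Sigma=P^{-1}$. We measure the confidence of the network and the disagreement between its covariances by
\[
\Lambda_k=\sum_i\log\det P_k^i,\qquad D_k=\sum_{i,j}a_{ij}\,b(P_{k-1}^j,\Sigma_k^i).
\]

\begin{lemma}\label{l:id}
For all $k\ge1$,
\begin{equation}\label{identity}
\Lambda_k-\Lambda_{k-1}=\sum_i\tr(G_k^i\Sigma_k^i)+D_k.
\end{equation}
Moreover, if $D_k\le D$, then any two matrices $P,P'$ among the $P_{k-1}^j$ and $P_k^i$ satisfy $P\preceq(1+C\sqrt{D_k})P'$, where $C$ depends only on $D$, $n$ and $\eta$.
\end{lemma}
\begin{IEEEproof}
The equality in Eq.~\eqref{prec} gives
\[
\sum_ja_{ij}\,b(P_{k-1}^j,\Sigma_k^i)=-\tr(G_k^i\Sigma_k^i)+\log\det P_k^i-\sum_ja_{ij}\log\det P_{k-1}^j.
\]
Summing over $i$ proves Eq.~\eqref{identity}. If $a_{ij}>0$, every eigenvalue $x$ of $P_{k-1}^j\Sigma_k^i$ satisfies $x-1-\log x\le D_k/\eta$. Hence $x$ and $1/x$ are at most $1+C\sqrt{D_k}$. By Assumption~\ref{a:graph}, any two of the $2n$ matrices are linked by at most $2n$ such comparisons.
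\end{IEEEproof}

The first term in Eq.~\eqref{identity} comes from the data. The second is present even without data. For example, if $\mathcal C=\{0\}$, then $\inf_kD_k>0$, since otherwise $\Sigma_k^1/\tr\Sigma_k^1$ would have a limit point in every cone. The confidence $\Lambda_k$ then grows at least linearly, whatever is observed.

\section{Families with a Common Member}\label{common}

In this section the families have a common member. We first define the precision that the network will reach.

\begin{definition}\label{d:K}
Let $K^{-1}$ be the unique minimizer of $\tr(H\Gamma)-\log\det\Gamma$ over positive definite $\Gamma\in\mathcal C$. The \emph{learning exponent} $\lambda$ is the smallest eigenvalue of $B=K^{-1}H$.
\end{definition}

As in Proposition~\ref{p:opt}, the optimality conditions are
\begin{equation}\label{Kopt}
\tr(K\Gamma)\le\tr(H\Gamma)\ \text{ for all }\Gamma\in\mathcal C,\qquad\tr(HK^{-1})=d.
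\end{equation}
The matrix $B$ is self-adjoint for the norm $|v|_K=(v^\top Kv)^{1/2}$. Its eigenvalues are positive and have mean one. Hence $0<\lambda\le1$, and $\lambda=1$ exactly when $K=H$, that is, when $H^{-1}\in\mathcal C$.

\begin{theorem}\label{t:learn}
Let Assumptions~\ref{a:model} and~\ref{a:graph} hold, and let the families have a common member. For any initial beliefs $\mu_0^j\in\mathcal Q^j$ and every agent $i$, the rule in Eq.~\eqref{rule} has the following properties.
\begin{enumerate}[(a)]
\item Almost surely, $m_k^i\to\theta^*$ and $P_k^i/k\to K$.
\item Almost surely, $|m_k^i-\theta^*|=o(k^{-\alpha})$ for every $\alpha<\min\{\lambda,1/2\}$.
\item If $\lambda>1/2$, then $\sqrt{nk}\,(m_k^i-\theta^*)$ converges in distribution to
\[
N\Big(0,\big[H-(H-K)H^{-1}(H-K)\big]^{-1}\Big).
\]
\item If $\lambda\le1/2$ and the model is linear Gaussian, then almost surely
\[
\limsup_{k\to\infty}\frac{\log|m_k^i-\theta^*|}{\log k}=-\lambda.
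\]
\end{enumerate}
\end{theorem}

With unrestricted covariances we have $K=H$. Every agent then attains the centralized Cram\'er--Rao bound asymptotically, with messages of $d(d+3)/2$ numbers and no warm start or tuning.

In general, $K$ depends neither on the network nor on how many agents use each family. Suppose that one agent keeps a diagonal covariance and all others are unrestricted. Then $K$ is the diagonal part of $H$. If $d=2$ and $H$ has unit diagonal and off-diagonal entry $\varrho$, then $\lambda=1-|\varrho|$. In a linear Gaussian model with $\varrho=0.9$, the error exponent is $0.1$ for all agents, including those that make no approximation. Their beliefs nevertheless have width of order $k^{-1/2}$.

For a second example, consider localization along a line. Here $d=n$, and agent $i$ measures $\theta_i-\theta_{i-1}$ in standard Gaussian noise, with $\theta_0=0$. With one diagonal agent, the positive vector $(\sin\frac{\pi i}{2n})_i$ is an eigenvector of $B$, and $\lambda=1-\cos\frac{\pi}{2n}\sim\pi^2/(8n^2)$. The size of the network thus enters the exponent, and its effect does not end after a transient.

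The proof has two stages. Rough bounds on the precisions give consistency. Consistency then identifies the limit of the precisions, which gives the rates. Lemmas~\ref{l:growth}--\ref{l:limit} hold almost surely under the hypotheses of Theorem~\ref{t:learn}. We use the nondecreasing sequence $u_k=\exp(\Lambda_k/(nd))$, which satisfies
\begin{equation}\label{uinc}
u_k-u_s\ge u_s(\Lambda_k-\Lambda_s)/(nd)\qquad\text{for }k\ge s.
\end{equation}

\begin{lemma}\label{l:growth}
For all $i$ and all $k\ge s\ge1$,
\[
ckI\preceq P_k^i\preceq CkI,\qquad\sum_{s<t\le k}D_t\le C+nd\log(k/s).
\]
\end{lemma}
\begin{IEEEproof}
Take a positive definite $\Gamma\in\mathcal C$. Averaging Eq.~\eqref{prec} over the agents and iterating gives
\begin{equation}\label{trace}
\tr(\bar P_k\Gamma)\le\tr(\bar P_0\Gamma)+\sum_{t\le k}\tr(\bar G_t\Gamma).
\end{equation}
This proves the upper bound, with a deterministic constant.

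Cut time into blocks $(s,s+T]$, and let $\beta_s$ be the smallest eigenvalue of $\sum_{s<t\le s+T}\sum_iJ^i(s_t^i)$. The $\beta_s$ are independent and identically distributed. By Assumption~\ref{a:model}(c), we can fix $T$ so that they are positive with positive probability. If $\sum_tD_t>1$ on a block, then $\Lambda_{s+T}-\Lambda_s>1$. Otherwise, by Lemma~\ref{l:id}, all precisions at times $s,\dots,s+T$ agree up to a deterministic factor, and
\[
\Lambda_{s+T}-\Lambda_s\ge c\beta_s\tr\Sigma_s^1\ge c\beta_s(\det\Sigma_s^1)^{1/d}\ge c\beta_s/u_s.
\]
In both cases, Eq.~\eqref{uinc} gives $u_{s+T}-u_s\ge c\min\{1,\beta_s\}$. The law of large numbers yields $u_k\ge ck$. Now $u_k$ is the geometric mean of the $nd$ eigenvalues of the $P_k^i$, each of which is at most $Ck$. So each is at least $ck$. The last claim follows from $\sum_{s<t\le k}D_t\le\Lambda_k-\Lambda_s$.
\end{IEEEproof}

Next we show that the average of the means follows a preconditioned stochastic gradient recursion. Let
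\[
X_k=1+\max_{t\le k}|\bar m_t-\theta^*|,\qquad e_k^2=\sum_{k<t\le2k}D_t.
\]
By Lemma~\ref{l:growth}, the sequences $D_k$ and $e_k$ are bounded.

\begin{lemma}\label{l:avg}
There are numbers $\zeta_k=o(\sqrt k)$ with $\sum_{t\le k}\zeta_t^2=O(k)$ such that
\begin{gather}
|m_k^i-\bar m_{k-1}|\le CX_{k-1}\zeta_k/k\qquad\text{for all }i,\label{close}\\
\bar m_k=\bar m_{k-1}-\bar P_{k-1}^{-1}\nabla\bar g_k(\bar m_{k-1})+r_k,\qquad
\sum_{k<t\le2k}\frac{|r_t|}{X_{t-1}}\le C\Big(\frac{e_k}{\sqrt k}+\frac1k\Big).\label{sgd}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Put $\hat P^i=\sum_ja_{ij}P_{k-1}^j$, $W^{ij}=a_{ij}(\hat P^i)^{-1}P_{k-1}^j$ and $\gamma^i=\E_{\mu_k^i}\nabla g_k^i$. Eq.~\eqref{mean} reads
\begin{equation}\label{step}
m_k^i-\bar m_{k-1}=\sum_jW^{ij}(m_{k-1}^j-\bar m_{k-1})-(\hat P^i)^{-1}\gamma^i.
\end{equation}
By Lemmas~\ref{l:id} and~\ref{l:growth},
\[
\|W^{ij}-a_{ij}I\|\le C\sqrt{D_k},\qquad\|(\hat P^i)^{-1}-\bar P_{k-1}^{-1}\|\le C\sqrt{D_k}/k.
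\]
Let $\delta_k^2=\sum_i|m_k^i-\bar m_{k-1}|^2$, which is at least $\sum_i|m_k^i-\bar m_k|^2$. Since the Hessian is Lipschitz, $|\gamma^i-\nabla g_k^i(m_k^i)|\le L\tr\Sigma_k^i\le C/k$. Therefore
\[
|\gamma^i-\nabla g_k^i(\bar m_{k-1})|\le L\delta_k+C/k,\qquad|\nabla g_k^i(\bar m_{k-1})|\le|\xi_k^i|+LX_{k-1}.
\]
Insert these bounds in Eq.~\eqref{step}, and write $\xi_k=(\xi_k^i)_i$. For large $k$ we obtain
\[
\delta_k\le\big(\sigma+C\sqrt{D_k}+C/k\big)\delta_{k-1}+CX_{k-1}(1+|\xi_k|)/k.
\]
Fix $\sigma<\sigma_1<\sigma_2<1$. The coefficient of $\delta_{k-1}$ is at most $\sigma_1\exp(CD_k+C/k)$. By Lemma~\ref{l:growth} and the inequality $k/s\le1+k-s$, the product of these coefficients over $(s,k]$ is at most
\[
C\sigma_1^{k-s}(k/s)^C\le C\sigma_2^{k-s}s/k.
\]
This proves Eq.~\eqref{close} with $\zeta_k=\sum_{s\le k}\sigma_2^{k-s}(1+|\xi_s|)$. The stated bounds on $\zeta_k$ follow from $\E|\xi_1|^2<\infty$, the law of large numbers and Young's convolution inequality.

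Finally, average Eq.~\eqref{step} over $i$. The terms $a_{ij}(m_{k-1}^j-\bar m_{k-1})$ cancel, leaving
\[
|r_k|\le CX_{k-1}\zeta_k\big(\sqrt{D_k}/k+1/k^2\big).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{IEEEproof}

\begin{lemma}\label{l:cons}
For every $i$, $m_k^i\to\theta^*$.
\end{lemma}
\begin{IEEEproof}
Since $F$ is smooth and strongly convex, Lemmas~\ref{l:growth} and~\ref{l:avg} give
\begin{equation}\label{descent}
F(\bar m_k)\le(1-c/k)F(\bar m_{k-1})+X_{k-1}^2w_k,
\end{equation}
where
\[
w_k=-\frac{\nabla F(\bar m_{k-1})^\top\bar P_{k-1}^{-1}(\nabla\bar g_k-\nabla F)(\bar m_{k-1})}{X_{k-1}^2}+C\frac{|r_k|}{X_{k-1}}+C\frac{\zeta_k^2}{k^2}.
\]
The first term is a martingale difference with conditional variance $O(\|\bar P_{k-1}^{-1}\|^2)=O(k^{-2})$. The other two are summable by Lemma~\ref{l:avg}. Thus $\sum_kw_k$ converges.

Because $X_k$ is nondecreasing, summation by parts in Eq.~\eqref{descent} gives $F(\bar m_k)\le F(\bar m_s)+\epsilon_sX_k^2$ for all $k\ge s$, where $\epsilon_s\to0$. Since $F(\theta)\ge c|\theta-\theta^*|^2$, taking $s$ large shows that $X_k$ is bounded. By Abel's test, $\sum_kX_{k-1}^2w_k$ converges. The sequence $F_k=F(\bar m_k)+\sum_{t>k}X_{t-1}^2w_t$ satisfies $F_k\le(1-c/k)F_{k-1}+o(1/k)$, so $\limsup F_k\le0$. Hence $\bar m_k\to\theta^*$, and Eq.~\eqref{close} gives the claim.
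\end{IEEEproof}

The next lemma is where the intersection determines the limit. We bound a trace from above and a determinant from below, and only $K$ meets both bounds.

\begin{lemma}\label{l:limit}
For every $i$, $P_k^i/k\to K$. Moreover, $e_k\to0$.
\end{lemma}
\begin{IEEEproof}
Let $Y_t=\nabla^2\bar g_t(\theta^*)$. These matrices are bounded, independent and identically distributed, with mean $H$. Lemmas~\ref{l:growth} and~\ref{l:cons} give $\bar G_t-Y_t\to0$. Taking $\Gamma=K^{-1}$ in Eq.~\eqref{trace} and using Eq.~\eqref{Kopt}, we get
\begin{equation}\label{up}
\limsup_k\ \tr(\bar P_kK^{-1})/k\le d.
\end{equation}

Fix $T$ and cut time into blocks $(s,s+T]$. Call a block good if $\sum_tD_t\le s^{-1/2}$ on it. Since $e_k$ is bounded, only $O(\sqrt k)$ blocks before time $k$ fail to be good. The matrices $u_{t-1}\Sigma_t^i\in\mathcal C^i$ lie in a compact set of positive definite matrices. On a good block, by Lemma~\ref{l:id}, they differ from one another by $o(1)$ as $s\to\infty$, and they have determinant $1+o(1)$. The cones are closed, so by compactness these matrices are all within $o(1)$ of some $\Gamma_s\in\mathcal C$ with $\det\Gamma_s=1$. Eq.~\eqref{Kopt} and the inequality of arithmetic and geometric means give
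\[
\tr(H\Gamma_s)\ge\tr(K\Gamma_s)\ge d(\det K)^{1/d}.
\]
By Eqs.~\eqref{identity} and~\eqref{uinc}, on a good block we therefore have
\begin{align*}
u_{s+T}-u_s&\ge\frac1{nd}\sum_{s<t\le s+T}\sum_i\tr(G_t^i\,u_{t-1}\Sigma_t^i)\\
&\ge T(\det K)^{1/d}-C\Big\|\sum_{s<t\le s+T}(Y_t-H)\Big\|-o(1),
\end{align*}
where $C$ does not depend on $T$. The norm has mean $O(\sqrt T)$, and the remaining blocks contribute nonnegative amounts. Apply the law of large numbers to the blocks, and then let $T\to\infty$. This gives
\begin{equation}\label{low}
\liminf_k u_k/k\ge(\det K)^{1/d}.
\end{equation}
By Eqs.~\eqref{up} and~\eqref{low},
\[
\frac1n\sum_ib(P_k^i/k,K^{-1})=\frac{\tr(\bar P_kK^{-1})}k-d-d\log\frac{u_k}k+\log\det K\le o(1).
\]
Each summand is nonnegative, so $P_k^i/k\to K$.

It follows that $\Lambda_{2k}-\Lambda_k\to nd\log2$. Also,
\[
\sum_{k<t\le2k}\sum_i\tr(G_t^i\Sigma_t^i)=\sum_{k<t\le2k}\frac{n\tr(Y_tK^{-1})+o(1)}t\to nd\log2.
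\]
By Eq.~\eqref{identity}, the difference of these two quantities is $e_k^2$.
\end{IEEEproof}

One more lemma is needed for part (d), and again in Section~\ref{nocommon}. It does not assume a common member. In a linear Gaussian model, $\Sigma_k^i$ is the unique minimizer of $\tr(M_k^i\Sigma)-\log\det\Sigma$ on $\mathcal C^i$, so the precisions are deterministic. The errors $x_k^i=m_k^i-\theta^*$ satisfy
\begin{equation}\label{linear}
x_k^i=(M_k^i)^{-1}\Big(\sum_ja_{ij}P_{k-1}^jx_{k-1}^j-\xi_k^i\Big).
\end{equation}
A \emph{free solution} is a sequence $(y_k)_{k\ge s}$ that satisfies Eq.~\eqref{linear} with zero noise. Note that the constant sequence $x_k^i=v$ satisfies Eq.~\eqref{linear} with $\xi_k^i=-H^iv$.

\begin{lemma}\label{l:free}
In a linear Gaussian model, suppose that invertible matrices $R_k$ satisfy $R_k^{-\top}P_k^iR_k^{-1}\to I$ for all $i$, $R_kR_{k-1}^{-1}\to I$ and $\|R_k^{-1}\|=O(k^{-1/2})$. For a free solution, put $\nu_k^2=\sum_i|R_k(y_k^i-\bar y_k)|^2$. For every sufficiently large $\kappa$ there is a time $s_0$ with the following property. If $\nu_k\le\kappa k^{-1/2}|\bar y_k|$ holds at some time $s\ge s_0$, then it holds for all $k>s$, and
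\begin{equation}\label{free}
R_k(\bar y_k-\bar y_{k-1})=-R_k^{-\top}H\bar y_{k-1}+o(k^{-1/2})|\bar y_{k-1}|,\qquad|y_k^i-\bar y_k|=O(1/k)|\bar y_k|.
\end{equation}
The error terms are uniform over these solutions.
\end{lemma}
\begin{IEEEproof}
A free solution satisfies
\[
y_k^i-\bar y_{k-1}=(M_k^i)^{-1}\Big(\sum_ja_{ij}P_{k-1}^j(y_{k-1}^j-\bar y_{k-1})-H^i\bar y_{k-1}\Big).
\]
The hypotheses give $R_k(M_k^i)^{-1}P_{k-1}^jR_{k-1}^{-1}\to I$ and $R_k(M_k^i)^{-1}R_k^\top\to I$. If the bound on $\nu$ holds at time $k-1$, then
\[
R_k(y_k^i-\bar y_{k-1})=\sum_ja_{ij}R_{k-1}(y_{k-1}^j-\bar y_{k-1})-R_k^{-\top}H^i\bar y_{k-1}+o(k^{-1/2})|\bar y_{k-1}|.
\]
Averaging over $i$ gives the first relation in Eq.~\eqref{free}, and so $|\bar y_k|=(1+O(1/k))|\bar y_{k-1}|$. Subtracting the average gives $\nu_k\le(\sigma\kappa+C_0+o(1))k^{-1/2}|\bar y_k|$, with $C_0$ independent of $\kappa$. Thus the bound propagates when $\kappa>C_0/(1-\sigma)$. It implies the second relation.
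\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:learn}]
Part (a) is contained in Lemmas~\ref{l:cons} and~\ref{l:limit}. With $\bar x_k=\bar m_k-\theta^*$, Eq.~\eqref{sgd} becomes
\begin{equation}\label{sa}
\bar x_k=(I-B_k/k)\bar x_{k-1}+\omega_k/k+r_k,\qquad B_k\to B,\qquad\sum_{k<t\le2k}|r_t|=o(k^{-1/2}).
\end{equation}
Here $\omega_k=-k\bar P_{k-1}^{-1}(\nabla\bar g_k-\nabla F)(\bar m_{k-1})$ is a martingale difference. The conditional second moment of $\omega_k+K^{-1}\bar\xi_k$ tends to zero almost surely. By Eq.~\eqref{close}, $m_k^i-\bar m_k=o(k^{-1/2})$, so it is enough to prove (b) and (c) for $\bar x_k$.

\emph{Part (b).} The sequence $p_k=k^\alpha\bar x_k$ satisfies
\[
p_k=\Big(I-\frac{B-\alpha I+o(1)}k\Big)p_{k-1}+w_k,\qquad w_k=k^{\alpha-1}\omega_k+k^\alpha r_k.
\]
The series $\sum_kw_k$ converges because $\alpha<1/2$. Put $p_k'=p_k+\sum_{t>k}w_t$. Because $\alpha<\lambda$, we have $|p_k'|_K\le(1-c/k)|p_{k-1}'|_K+o(1/k)$ for large $k$. Hence $p_k\to0$.

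\emph{Part (c).} Let $\omega_k'=\omega_k$ when the conditional second moment above is at most one, and let $\omega_k'=-K^{-1}\bar\xi_k$ otherwise. Almost surely $\omega_k'=\omega_k$ for all large $k$. By dominated convergence, $\E|\omega_k'+K^{-1}\bar\xi_k|^2\to0$. Define
\[
z_d=0,\qquad z_k=(I-B/k)z_{k-1}+\omega_k'/k\quad(k>d).
\]
Choose coordinates in which $K=I$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. In coordinate $a$, the weight of $\omega_t'$ in $z_k$ is $(1+o(1))(t/k)^{\lambda_a}/t$, with $o(1)$ as $t\to\infty$. Since $\lambda_a>1/2$, we have $\E|z_k|^2=O(1/k)$. For the same reason, replacing each $\omega_t'$ by $-\bar\xi_t$ changes $\sqrt k\,z_k$ by $o(1)$ in mean square.

The $\bar\xi_t$ are independent and identically distributed with covariance $H/n$. Lindeberg's theorem therefore shows that $\sqrt{nk}\,z_k$ is asymptotically normal with covariance $\operatorname{diag}(\lambda_a/(2\lambda_a-1))$. In the original coordinates this is $(2K-KH^{-1}K)^{-1}$, which is the matrix in (c).

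It remains to compare $\bar x_k$ with $z_k$. Fix $\beta\in(1/2,\lambda)$. Subtracting the two recursions gives
\[
|\bar x_k-z_k|\le Ck^{-\beta}\Big(1+\sum_{d<t\le k}t^{\beta-1}\|B_t-B\|\,|z_{t-1}|+\sum_{t\le k}t^\beta|r_t|\Big).
\]
The last sum is $o(k^{\beta-1/2})$ by Eq.~\eqref{sa}. The first sum is $o(k^{\beta-1/2})$ in probability, because $\E|z_t|=O(t^{-1/2})$ and $B_t\to B$ almost surely. Thus $\sqrt k(\bar x_k-z_k)\to0$ in probability.

\emph{Part (d).} The upper bound follows from (b). For the lower bound, apply Lemma~\ref{l:free} with $R_k=\sqrt k\,K^{1/2}$. Eq.~\eqref{free} becomes
\begin{equation}\label{freeB}
\bar y_k=(I-B/k)\bar y_{k-1}+o(1/k)|\bar y_{k-1}|.
\end{equation}
Let $Bv=\lambda v$ with $v\neq0$, and take $s$ large. Let $y$ solve Eq.~\eqref{linear} from $y_s=0$, with $\xi_t^i$ replaced by $-H^iv$ for $s<t\le2s$ and by zero afterwards. On $[s,2s]$, the sequence $(v-y_k^i)_i$ is a free solution that starts with all components equal to $v$. Hence $\bar y_{2s}=(1-2^{-\lambda})v+o(1)$ and $\nu_{2s}=O(s^{-1/2})$ as $s\to\infty$. So Lemma~\ref{l:free} applies to $y$ from time $2s$ on, with $\kappa$ independent of $s$.

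Let $p_k$ and $q_k$ be the $K$-norms of the components of $\bar y_k$ in the $\lambda$-eigenspace of $B$ and in its $K$-orthogonal complement. Let $\lambda'>\lambda$ be the next eigenvalue. If $q_{k-1}\le p_{k-1}$, then Eq.~\eqref{freeB} gives
\[
p_k=\Big(1-\frac{\lambda+o(1)}k\Big)p_{k-1},\qquad q_k\le\Big(1-\frac{\lambda'+o(1)}k\Big)p_{k-1}\le p_k.
\]
For large $s$ we have $q_{2s}\le p_{2s}$. By induction, $|y_k^i|=k^{-\lambda+o(1)}$ for every $i$.

The vector $(-H^iv)_{i,\,s<t\le2s}$ is nonzero and lies in the range of the covariance of the Gaussian vector $(\xi_t^i)_{i,\,s<t\le2s}$. So the latter is $Z$ times the former plus an independent remainder, where $Z$ is a nondegenerate scalar Gaussian. By linearity, $x_k=Zy_k+x_k'$ for $k\ge s$, with $x'$ independent of $Z$. Given $x'$, at most one value of $Z$ can make the upper limit in (d) smaller than $-\lambda$. Two such values would force $y^i$ to decay too fast. Hence this event has probability zero.
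\end{IEEEproof}

\section{Families without a Common Member}\label{nocommon}

We now prove a converse for families that are defined by symmetries.

\begin{definition}\label{d:sym}
The family $\mathcal Q^i$ is \emph{symmetric} if there is a finite group $\mathcal U^i$ of invertible $d\times d$ matrices such that
\[
\mathcal C^i=\{\Sigma\succeq0:U\Sigma U^\top=\Sigma\text{ for all }U\in\mathcal U^i\}.
\]
\end{definition}

The trivial group gives unrestricted covariances. Sign changes of coordinates, or of blocks of coordinates, give the mean-field families. Signed permutations give isotropic covariances, and cyclic shifts give circulant ones. Each agent may use its own coordinates, which need not be orthogonal.

\begin{theorem}\label{t:fail}
Let Assumption~\ref{a:graph} hold, and let the families be symmetric with no common member. Consider any linear Gaussian model with $H^i\succ0$ for all $i$, any $\theta^*$ and any initial beliefs $\mu_0^j\in\mathcal Q^j$. Then, for every agent $i$,
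\[
\|P_k^i\|\ge ck^2,\qquad\liminf_{k\to\infty}\E|m_k^i-\theta^*|^2>0,\qquad\mathbb P\big(m_k^i\to\theta^*\big)=0.
\]
\end{theorem}

In these models every agent would learn if it ignored its neighbors, by Theorem~\ref{t:learn} with $n=1$. Communication causes the failure. The two theorems together give a characterization.

\begin{corollary}
Let Assumption~\ref{a:graph} hold, and let the families be symmetric. All agents learn almost surely, in every model that satisfies Assumption~\ref{a:model}, if and only if the families have a common member.
\end{corollary}

The lack of a common member is typical. Suppose that one agent treats the coordinates of $\theta$ as independent, and another does so for $T\theta$, with $T$ invertible. A common member exists only if $T=\Delta_1O\Delta_2$, with $\Delta_1,\Delta_2$ positive diagonal and $O$ orthogonal. Such matrices depend on at most $d(d-1)/2+2d-1$ parameters, so they form a null set when $d\ge3$.

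For symmetric families the precisions follow a linear recursion. Define
\[
\Pi^i(M)=\frac1{|\mathcal U^i|}\sum_{U\in\mathcal U^i}U^\top MU.
\]
For $\Sigma\in\mathcal C^i$ we have $\tr(M\Sigma)=\tr(\Pi^i(M)\Sigma)$. For $M\succ0$ we also have $\Pi^i(M)^{-1}\in\mathcal C^i$. In a linear Gaussian model it follows that
\begin{equation}\label{linprec}
P_k^i=\Pi^i\Big(\sum_ja_{ij}P_{k-1}^j+H^i\Big).
\end{equation}

To see the mechanism, take two agents with weights $1/2$. The first treats $\theta_1$ and $\theta_2$ as independent, and the second does so for $\theta_1$ and $\theta_2-\theta_1$. Let their precisions be the quadratic forms $p\theta_1^2+q\theta_2^2$ and $p\theta_1^2+q(\theta_2-\theta_1)^2$. One round without data leaves $q$ unchanged and replaces $p$ by $p+q/2$. With data, the coefficients in the role of $q$ grow linearly, so those in the role of $p$ grow quadratically. The corrections to the estimate of $\theta_1$ then become summable.

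For general groups, the precisions may grow at different rates in directions that move with time. The next lemma provides coordinates in which they converge. We call a finite real combination of sequences $k^l\rho^k$, with $\rho>0$ and integers $l\ge0$, an \emph{exponential polynomial}. A ratio of two nonzero exponential polynomials is asymptotic to a nonzero multiple of $k^l\rho^k$, for some $\rho>0$ and $l\in\mathbb Z$.

\begin{lemma}\label{l:frame}
Under the hypotheses of Theorem~\ref{t:fail}, for all large $k$ there are upper triangular matrices $R_k$ with positive diagonal such that:
\begin{enumerate}[(a)]
\item The entries of $R_k^\top R_k$ are exponential polynomials.
\item The sequences $R_k^{-1}$ and $R_kR_{k-1}^{-1}$ converge.
\item For each $i$, $R_k^{-\top}P_k^iR_k^{-1}$ converges to a positive definite matrix, which is $I$ for $i=1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
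Consider the space of tuples $(P^1,\dots,P^n,t)$, where $t\in\R$ and the $P^i$ are symmetric with $\Pi^i(P^i)=P^i$. Let $\mathcal L$ be the linear map that fixes $t$ and replaces $P^i$ by $\Pi^i(\sum_ja_{ij}P^j+tH^i)$. By Eq.~\eqref{linprec}, the tuple $\mathbf P_k=(P_k^1,\dots,P_k^n,1)$ equals $\mathcal L^k\mathbf P_0$. Since $a_{ii}\ge\eta$, the map $\mathcal L-\eta I$ preserves the cone of tuples with all $P^i\succeq0$ and $t\ge0$. Let $\chi$ be the characteristic polynomial of $\mathcal L$.

\emph{Comparability.} For $M\succeq0$ we have $\Pi^i(M)\succeq M/|\mathcal U^i|$. Hence $P_k^i\succeq cI$, and $P_k^i\succeq cP_{k-1}^j$ whenever $a_{ij}>0$. By the Cayley--Hamilton theorem, for large $k$ the matrix $P_k^i$ is a fixed linear combination of its $\deg\chi$ predecessors. Each of these is at most $CP_{k-1}^i$, so $P_k^i\preceq CP_{k-1}^i$. By connectivity, all precisions at times $k-1$ and $k$ agree up to a constant factor.

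\emph{Removing oscillations.} Choose a real polynomial $q$, with $\deg q<\deg\chi$, such that $q(\mathcal L)$ is the spectral projection for the eigenvalues outside the real interval $[\eta,\infty)$. Then $q$ vanishes at the roots of $\chi$ in that interval. Let $\check P_k^i$ be the $i$th component of $(I-q(\mathcal L))\mathbf P_k$. Its entries are exponential polynomials.

We use P\'olya's theorem \cite[Section~2.24]{hlp}: if a real polynomial $p$ is positive on $[0,\infty)$, then $(1+x)^kp(x)$ has nonnegative coefficients for all large $k$. Fix $\epsilon>0$. For large $N$, both polynomials $p_\pm=\epsilon\pm q+N\chi^2$ are positive on $[\eta,\infty)$. After the substitution $z=\eta(1+x)$, the theorem shows that $z^kp_\pm(z)$ has nonnegative coefficients in powers of $z-\eta$ for large $k$. Therefore
\[
\mathcal L^kp_\pm(\mathcal L)=\big(\epsilon I\pm q(\mathcal L)\big)\mathcal L^k
\]
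preserves the cone. Applying this map to $\mathbf P_0$ gives, for all large $k$,
\begin{equation}\label{sandwich}
(1-\epsilon)P_k^i\preceq\check P_k^i\preceq(1+\epsilon)P_k^i.
\end{equation}

\emph{The coordinates.} Gaussian elimination gives $\check P_k^1=V_k^\top\Delta_kV_k$, with $V_k$ unit upper triangular and $\Delta_k$ positive diagonal. Their entries are ratios of exponential polynomials. Set $R_k=\Delta_k^{1/2}V_k$, which proves (a). Each entry of $R_k^{-1}$, $R_kR_{k-1}^{-1}$ and $R_k^{-\top}\check P_k^iR_k^{-1}$ is such a ratio multiplied by square roots of positive such ratios. It is therefore zero, or asymptotic to a multiple of $k^{l/2}\rho^k$. By comparability and Eq.~\eqref{sandwich}, all these entries are bounded, so they converge. The same two facts show that $R_k^{-\top}\check P_k^iR_k^{-1}$ has a positive definite limit, and that $\check P_k^i$ may be replaced by $P_k^i$.
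\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:fail}]
We will construct a free solution $(y_k)_{k\ge s}$ such that
\begin{equation}\label{persist}
\liminf_k|y_k^i|>0\qquad\text{for every }i.
\end{equation}
This implies the last two claims. Indeed, since every $H^i$ is positive definite, the noise term of Eq.~\eqref{linear} at time $s$ is a nondegenerate Gaussian vector in $\R^{nd}$. Write it as $Zy_s$ plus an independent remainder, with $Z$ a nondegenerate scalar Gaussian. Then $x_k=Zy_k+x_k'$ for $k\ge s$, with $x'$ independent of $Z$. So $\E|x_k^i|^2\ge\operatorname{Var}(Z)|y_k^i|^2$, and given $x'$, at most one value of $Z$ yields $x_k^i\to0$.

By Lemma~\ref{l:frame}, $\tr(R_k^\top R_k)\sim ck^l\rho^k$ with $\rho\ge1$ and an integer $l\ge0$. Every $\|P_k^i\|$ has the same order. We distinguish two cases.

\emph{Case $\rho>1$.} The first claim is immediate. Choose a coordinate vector $v$ with $|R_kv|\ge c\|R_k\|$ for large $k$. We look for a free solution of the form $y_k^i=v+R_k^{-1}z_k^i$. This requires $z_k=T_kz_{k-1}+h_k$, where
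\[
T_k^{ij}=a_{ij}R_k(M_k^i)^{-1}P_{k-1}^jR_{k-1}^{-1},\qquad h_k^i=-R_k(M_k^i)^{-1}H^iv.
\]
By Lemma~\ref{l:frame}, $R_{k-1}^{-\top}M_k^iR_{k-1}^{-1}$ has a positive definite limit. Hence $T_k$ converges to some matrix $T$, and $h_k$ is bounded.

We use the Lyapunov--Perron construction (see \cite{cop78}), which does not require $T$ to be stable. Choose $r\in(1,\sqrt\rho)$ that is not the modulus of an eigenvalue of $T$. Let $E_-$ and $E_+$ be the spectral projections of $T$ inside and outside the circle of radius $r$. Define
\[
(\mathcal Sh)_k=\sum_{s<t\le k}T^{k-t}E_-h_t-\sum_{t>k}T^{k-t}E_+h_t,\qquad k\ge s,
\]
where negative powers are taken on the range of $E_+$. Then $(\mathcal Sh)_k=T(\mathcal Sh)_{k-1}+h_k$. The operator $\mathcal S$ is bounded for the norm $\sup_kr^{-k}|h_k|$, uniformly in $s$. For large $s$, the map
\[
z\mapsto\mathcal S\big((h_t+(T_t-T)z_{t-1})_{t>s}\big)
\]
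is therefore a contraction. Its fixed point solves the required equation with $z_k=O(r^k)=o(\|R_k\|)$. Thus $|y_k^i|\ge|R_kv+z_k^i|/\|R_k\|\ge c-o(1)$, which is Eq.~\eqref{persist}.

\emph{Case $\rho=1$.} Now $\Lambda_k=O(\log k)$. The increments $\Lambda_k-\Lambda_{k-1}$ converge by Lemma~\ref{l:frame}, so they tend to zero. By Eq.~\eqref{identity}, $D_k\to0$. Lemma~\ref{l:id} then gives $R_k^{-\top}P_k^iR_k^{-1}\to I$ for all $i$. It also shows that the limit of $R_kR_{k-1}^{-1}$ is orthogonal. This limit is upper triangular with nonnegative diagonal, so it equals $I$.

Eq.~\eqref{identity} and $H^1\succ0$ give $\sum_{t\le k}\tr\Sigma_t^1=O(\log k)$. Since $\tr\Sigma_k^1$ is asymptotic to a ratio of exponential polynomials, it is $O(1/k)$. Hence $\|R_k^{-1}\|=O(k^{-1/2})$, and Lemma~\ref{l:free} applies.

Next, we must have $l\ge2$. Otherwise $k\Sigma_k^1$ would stay in a compact set of positive definite matrices. Since $D_k\to0$, any limit point would belong to every $\mathcal C^i$, and the families would have a common member. This proves the first claim.

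Let $Q_k=k^{-l}R_k^\top R_k$. Its entries are polynomials in $1/k$ plus exponentially small terms. So $Q_k\to Q\neq0$ and $Q_k-Q_{k-1}=O(k^{-2})$. Choose $v$ with $Qv\ne0$, and start a free solution from $y_s^i=v$ at a large time $s$. By Eq.~\eqref{free},
\[
\bar y_k=\big(I-(R_k^\top R_k)^{-1}H\big)\bar y_{k-1}+o(1/k)|\bar y_{k-1}|.
\]
For large $k$, the matrix in parentheses is self-adjoint for the norm $|\cdot|_H$ and has eigenvalues in $[0,1]$. Thus $|\bar y_k|\le C(k/s)^{1/4}$, with $C$ independent of $s$. Using Eq.~\eqref{free} again, together with $\|R_k\|=O(k^{l/2})$ and $l\ge2$, we obtain
\begin{align*}
|Q_k\bar y_k-Q_{k-1}\bar y_{k-1}|&\le k^{-l}\|R_k\|\,|R_k(\bar y_k-\bar y_{k-1})|+Ck^{-2}|\bar y_{k-1}|\\
&\le Ck^{-3/2}(k/s)^{1/4}.
\end{align*}
The sum of these bounds over $k>s$ is $O(s^{-1/2})$. For large $s$ we therefore have $|Q_k\bar y_k|\ge|Qv|/2$ for all $k\ge s$. Since $Q_k$ is bounded, $\liminf_k|\bar y_k|>0$. The second relation in Eq.~\eqref{free} now gives Eq.~\eqref{persist}.
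\end{IEEEproof}

\section{Conclusions}\label{concl}

We analyzed distributed mirror descent when each agent keeps a Gaussian belief whose covariance lies in its own convex cone. For smooth, concave and jointly strongly concave log-likelihoods, a common member guarantees learning, and the intersection of the cones determines the limiting precision. Unrestricted Gaussian beliefs are asymptotically efficient. In linear Gaussian models, one restricted agent can lower the rate exponent of the whole network, and symmetric families with no common member prevent learning by agents that would each succeed alone. An approximation that is adequate at every node separately may therefore be inadequate for the network.

Our results are asymptotic and concern fixed networks. The exactness of exponents at most $1/2$ is proved only for linear Gaussian observations. The necessity of a common member is proved only for symmetric families. Gaussian mixtures, and families with a general sparsity pattern in the precision matrix, fall outside Definition~\ref{d:family}. Eq.~\eqref{identity} uses only that the beliefs are Gaussian and can be rescaled, so it remains available for sparse precisions and may be a starting point for their analysis.

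\end{document}
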